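\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\rm T}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\PU}{\mathbf{P}_{\mathrm{U}}}

\title{Initialization-Free Distributed Nash Equilibrium Seeking for Constrained Aggregative Games over Unbalanced and Persistently Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-order protocols for distributed Nash equilibrium (DNE) seeking in aggregative games over switching networks rely on a conservation law. They therefore need balanced weights or knowledge of out-degrees, together with a special initial condition. In this paper, we remove these requirements for constrained, strongly monotone aggregative games. We construct a time-invariant continuous protocol with $2n+1$ states per player, where $n$ is the dimension of an action, and with gains that do not depend on the network. From any feasible initial action and any internal state, the actions converge to the equilibrium whenever the edges of infinite accumulated weight form a strongly connected graph. For switching networks, this condition is also necessary. Under uniform joint strong connectivity, the convergence is exponential, with an explicit time constant that is quadratic in the number $N$ of players. We further prove that a linear protocol needs a state of dimension at least $(N-1)n$ as soon as either the weight balance or the special initial condition is dropped.
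\end{abstract}

\section{Introduction}
In the distributed Nash equilibrium (DNE) seeking problem, a player must obtain the missing arguments of its cost function through a communication network. What can be achieved thus depends on how reliable this network is. Fixed connected networks were considered in, for example, \cite{ye2017,gadjov2019}, and time-varying directed networks in \cite{nguyen2022}. Jointly strongly connected switching networks, which need not be connected at any instant, were treated in \cite{he2023} and, for constrained games, by Dai \emph{et al.} (see \cite[Remark~8]{liu2025}). In these works, each player estimates the actions of all $N$ players. If an action has dimension $n$, each player carries at least $Nn$ states.

In an aggregative game, the players interact through a single $n$-dimensional average, so one expects a protocol whose order does not grow with $N$. Such protocols are known for fixed balanced networks \cite{liang2019,carnevale2024} and for time-varying networks with doubly stochastic weights \cite{koshal2016,belgioioso2021}. Fixed unbalanced digraphs were studied in \cite{zhu2021}. Time-varying unbalanced digraphs were handled in \cite{chen2025} by the push-sum method, which requires the current out-degree of each player and a prescribed initial state.

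The results closest to ours are due to Liu and Huang \cite{liu2024,liu2025}. Theorem~1 of \cite{liu2025} gives exponential convergence for constrained aggregative games with $3n$ states per player, under four conditions:
\begin{enumerate}[(a)]
\item the network is weight-balanced at every instant;
\item the internal states satisfy $\sum_i v_i(0)=0$;
\item the network is uniformly jointly connected and switches among finitely many graphs with a dwell time;
\item one gain is below a bound that depends on the network.
\end{enumerate}
Conditions (a) and (b) make a certain sum of states invariant and equal to the right value. This mechanism is standard in dynamic average consensus \cite{kia2019}. Its drawback is that a one-way link failure or a corrupted state can leave a permanent error in the equilibrium. In this paper, we remove (a)--(d) simultaneously without increasing the order of the protocol. The main contributions are as follows.

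\begin{enumerate}[(1)]
\item Under the assumptions of \cite{liu2025} on the game, we give a protocol with $2n+1$ states per player that converges from every internal state over every persistently strongly connected network (Theorem~\ref{thm:main}). The players need not know their out-degrees, and the gains depend on the game only. For switching networks, no initialization-free protocol can work under a weaker connectivity condition (Remark~\ref{rem:necessary}).

\item The convergence is exponential over all uniformly jointly strongly connected networks, which include those of \cite{liu2025}. The rate is explicit and is not affected by the imbalance of the weights. To our knowledge, this is the first exponentially convergent protocol for these games and networks that is initialization-free and has order independent of $N$.

\item We prove that a linear protocol needs $(N-1)n$ states if either (a) or (b) is dropped (Theorem~\ref{thm:lower}). The protocols of \cite{liu2024,liu2025} are linear on unconstrained quadratic games, so no linear modification of them of order $O(n)$ can achieve our result.
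\end{enumerate}

Our protocol recomputes the aggregate in every cycle instead of conserving it. A partial sum is relayed from one player to the next, and a scalar phase tells each player when to copy it, when to add to it, and when to move. Several ingredients are borrowed. Self-stabilizing token passing goes back to Dijkstra \cite{dijkstra1974}, and logical clocks to Lamport \cite{lamport1978}. Rejecting stale data by means of an index was used for distributed observers in \cite{mitra2020}. Executing discrete steps by a clocked differential equation is an idea of Branicky \cite{branicky1995}, and fixed-time feedback is studied in \cite{polyakov2012}. The projected vector field is the one in \cite{liu2025}. Self-stabilizing computation is also known for discrete-time undirected dynamic networks, with memory growing with $N$ \cite{diluna2024}. The new element here is a coupling in which the phase and the data advance with the same weights. It makes each transfer exact, although the vector field is continuous and a link may fail in the middle of a transfer. The costs of this design are stated in Remark~\ref{rem:compare}.

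Section~\ref{sec:2} describes the games and the networks. Section~\ref{sec:3} contains the protocol, its convergence analysis and the lower bound. Section~\ref{sec:4} concludes the paper.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col(\cdot)$ stacks column vectors, $\otimes$ is the Kronecker product, and $\bm 1_N$ is the vector of $N$ ones. For $r\in\R$, $r_+=\max\{r,0\}$. $\mathbf P_\Omega$ is the Euclidean projection onto a closed convex set $\Omega$, and $\dist(\cdot,\Omega)$ is the distance to $\Omega$.

\section{Preliminaries}\label{sec:2}

\subsection{Game theory}
Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in U_i\subseteq\R^n$. We write $\x=\col(x_1,\dots,x_N)\in\mathrm U=\prod_iU_i$, and $\x_{-i}$ for the actions of the other players. The cost of player $i$ is
\begin{equation*}
f_i(x_i,\x_{-i})=\bar f_i(x_i,\sigma(\x)),\qquad \sigma(\x)=\frac1N\sum_{j=1}^N\phi_j(x_j),
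\end{equation*}
where $\bar f_i:\R^n\times\R^n\to\R$ and $\phi_i:\R^n\to\R^n$ are continuously differentiable and known to player $i$ only. A point $\xs\in\mathrm U$ is a Nash equilibrium (NE) if each $x_i^*$ minimizes $f_i(\cdot,\x^*_{-i})$ over $U_i$. Define
\begin{equation*}
J_i(x_i,s_i)=\nabla_{x_i}\bar f_i(x_i,s_i)+\frac1N\Big(\frac{\partial\phi_i(x_i)}{\partial x_i}\Big)\T\nabla_{s_i}\bar f_i(x_i,s_i).
\end{equation*}
Let $\s=\col(s_1,\dots,s_N)$, $\phi(\x)=\col(\phi_1(x_1),\dots,\phi_N(x_N))$, and $\mathbf F(\x,\s)=\col(J_1(x_1,s_1),\dots,J_N(x_N,s_N))$. The pseudo-gradient of the game is $F(\x)=\mathbf F(\x,\bm 1_N\otimes\sigma(\x))$. We adopt Assumptions 1--3 of \cite{liu2025}.

\begin{assumption}\label{as:1}
Each $U_i$ is nonempty, closed and convex, and each $f_i$ is convex in $x_i$. For some $\mu>0$, $(\x-\x')\T(F(\x)-F(\x'))\ge\mu\|\x-\x'\|^2$ for all $\x,\x'\in\mathrm U$.
\end{assumption}

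\begin{assumption}\label{as:2}
For some $\theta\ge\mu$, $\|F(\x)-F(\x')\|\le\theta\|\x-\x'\|$ for all $\x,\x'\in\mathrm U$.
\end{assumption}

\begin{assumption}\label{as:3}
For some $\hat\theta,l>0$, $\|\mathbf F(\x,\s)-\mathbf F(\x,\s')\|\le\hat\theta\|\s-\s'\|$ and $\|\partial\phi(\x)/\partial\x\|\le l$ for all $\x\in\mathrm U$ and $\s,\s'\in\R^{Nn}$.
\end{assumption}

\begin{remark}
We use the following facts from \cite[Prop.~1.4.2, Thm.~1.5.5, Prop.~1.5.8, Thm.~2.3.3]{facchinei2003}. There is a unique NE $\xs$. It satisfies $\xs=\PU(\xs-\delta F(\xs))$ for all $\delta>0$, and
\begin{equation}\label{eq:vi}
F(\xs)\T(\x-\xs)\ge0,\qquad \x\in\mathrm U.
\end{equation}
The map $\PU$ is non-expansive, and
\begin{equation}\label{eq:proj}
(\bm y-\PU(\bm y))\T(\x-\PU(\bm y))\le0,\qquad \bm y\in\R^{Nn},\ \x\in\mathrm U.
\end{equation}
\end{remark}

\subsection{Graph theory}
A network is a family of measurable, locally bounded weights $a_{ij}:[0,\infty)\to[0,\infty)$ with $a_{ii}=0$. The edge $(j,i)$ is present at time $t$ if $a_{ij}(t)>0$, and then player $i$ receives the message of player $j$. The network is \emph{weight-balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. It is a \emph{switching network} if the matrix $[a_{ij}(t)]$ is piecewise constant, takes finitely many values, and has a positive dwell time. Neither property is assumed in Theorem~\ref{thm:main}.

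\begin{assumption}[Persistent strong connectivity]\label{as:4}
The graph on $\mathcal V$ formed by the edges $(j,i)$ with $\int_0^\infty a_{ij}(t)\,dt=\infty$ is strongly connected.
\end{assumption}

\begin{assumption}[Uniform joint strong connectivity]\label{as:5}
There are $T,\varepsilon>0$ such that, for each $t\ge0$, the graph on $\mathcal V$ formed by the edges $(j,i)$ with $\int_t^{t+T}a_{ij}(r)\,dr\ge\varepsilon$ is strongly connected.
\end{assumption}

\begin{remark}\label{rem:graph}
Assumption~\ref{as:5} implies Assumption~\ref{as:4}, which also allows arbitrarily long outages and vanishing weights. The networks of \cite{liu2025} satisfy Assumption~\ref{as:5}. Indeed, their union graph over any interval of some length $T_0$ is balanced and has a spanning tree, so it is strongly connected. If $\tau_0$ is the dwell time and $a_{\min}$ is the least positive weight, one may take $T=T_0+\tau_0$ and $\varepsilon=\tau_0a_{\min}$.
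\end{remark}

\section{Main Result}\label{sec:3}
As in \cite{liu2025}, the actions obey
\begin{equation}\label{eq:plant}
\dot x_i=u_i,\qquad i\in\mathcal V.
\end{equation}
Player $i$ also keeps a register $s_i\in\R^n$ and a phase $c_i\in\R$, and broadcasts $(s_i,c_i)$. For $m\in\Z$, we call the passage of a phase from $m-1$ to $m$ \emph{stage} $m$. The \emph{owner} of stage $m$ is the player $o(m)\in\mathcal V$ with $o(m)\equiv m\pmod N$. The \emph{window} of stage $m$ is $\mathcal W_m=(m-\frac34,m-\frac14)$. Define
\begin{equation*}
\chi_m(c)=\big(4-16|c-m+\tfrac12|\big)_+,\qquad
\eta_m(c)=\big(1-8\,\dist(c,[m-\tfrac98,m-\tfrac18])\big)_+.
\end{equation*}
The function $\chi_m\le4$ is positive exactly on $\mathcal W_m$ and has integral one. The function $\eta_m$ is positive exactly on $(m-\frac54,m)$ and equals one on $[m-\frac98,m-\frac18]$. Put
\begin{equation*}
\chi=\sum_{m\in\Z}\chi_m,\qquad g_r=\sum_{m\equiv r\ (\mathrm{mod}\ 2N)}\chi_m,\qquad h_i=\sum_{m:\,o(m)=i}\eta_m .
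\end{equation*}
Since $N\ge2$, we have $h_i\le1$. Let $q:\R\to\R$ be the continuous staircase that equals $m$ on $[m-\frac18,m+\frac34]$ and is affine on $[m-\frac14,m-\frac18]$, for each $m\in\Z$. It is nondecreasing and satisfies $q(c)\le c+\frac18$. Finally, let
\begin{equation*}
\psi(y)=\pi\big(\|y\|^{-1/2}+\|y\|^{1/2}\big)y\quad(y\in\R^n\setminus\{0\}),\qquad\psi(0)=0.
\end{equation*}

The control protocol of player $i$ is
\begin{subequations}\label{eq:law}
\begin{align}
u_i&=\gamma\delta_2\,g_{N+i}(c_i)\big(\mathbf P_{U_i}(x_i-\delta_1J_i(x_i,s_i))-x_i\big),\label{eq:lawx}\\
\dot s_i&=\chi(c_i)\sum_{j=1}^Nw_{ij}\,\psi(s_j-s_i)+\gamma\,g_i(c_i)\,\varrho_i,\label{eq:laws}\\
\dot c_i&=\sum_{j=1}^Nw_{ij}+\gamma\,h_i(c_i),\label{eq:lawc}
\end{align}
\end{subequations}
where
\begin{equation*}
w_{ij}=\beta\,a_{ij}(t)\,\big(q(c_j)-c_i\big)_+^2,\qquad
\varrho_1=\psi\Big(\frac{\phi_1(x_1)}N-s_1\Big),\qquad
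\varrho_i=\frac{\phi_i(x_i)}N\quad(i\ge2).
\end{equation*}
The gains $\beta,\gamma>0$ are arbitrary. The other two gains satisfy
\begin{equation}\label{eq:gains}
0<\delta_1<\frac{2\mu}{\theta^2},\qquad 0<\delta_2\le\min\Big\{1,\frac{\sqrt\kappa}{4\nu}\Big\},\qquad
\text{where}\quad\kappa=\delta_1(2\mu-\delta_1\theta^2),\quad\nu=\delta_1\hat\theta l.
\end{equation}
Note that $0<\kappa\le\mu^2/\theta^2\le1$. Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:gains} are in force up to the end of the proof of Theorem~\ref{thm:main}.

\begin{remark}
The owner of a stage drives itself through that stage by the term $\gamma h_i$. Any other player must be pulled through the window by players who have already passed it, and meanwhile it copies their register. Because \eqref{eq:laws} and \eqref{eq:lawc} share the weights $w_{ij}$, an interrupted link pauses the copy and the phase together. A cycle has $2N$ stages. In the first $N$, the owners assemble $\sigma(\x)$. In the last $N$, they update their actions. The right-hand side of \eqref{eq:law} is continuous in the state and depends on time only through the weights. Solutions are understood in the sense of Carath\'eodory, and all statements below hold for every solution.
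\end{remark}

We first show that the closed-loop system is well posed. Let $\bar c=\max_ic_i$ and
\begin{equation}\label{eq:V}
V=\max\big\{\|s_1\|,\dots,\|s_N\|,\ l\|\x-\xs\|+\|\phi(\xs)\|\big\},\qquad L=8\gamma(1+\sqrt N\nu).
\end{equation}

\begin{lemma}\label{lem:exist}
For any $\x(0)\in\mathrm U$ and any $s_i(0),c_i(0)$, system \eqref{eq:plant}--\eqref{eq:law} has a solution, and every maximal solution is defined on $[0,\infty)$. Moreover, $\x(t)\in\mathrm U$, each $c_i$ is nondecreasing, and $V(t)\le e^{Lt}V(0)$.
\end{lemma}

\begin{proof}
Local existence follows from Carath\'eodory's theorem. By \eqref{eq:lawx}, $\dot x_i=\rho_i(t)(p_i(t)-x_i)$ with $\rho_i\ge0$ and $p_i(t)\in U_i$. By variation of constants, $x_i(t)$ is a weighted mean of $x_i(0)$ and past values of $p_i$. Hence $x_i(t)\in U_i$.

The derivative of a maximum of finitely many absolutely continuous functions equals, almost everywhere, the derivative of a function attaining the maximum. Clearly $\dot c_i\ge0$. Since $q(c)\le c+\frac18$, we also have $\dot{\bar c}\le\gamma+\frac\beta{64}\sum_{i,j}a_{ij}$. Thus the phases are bounded on bounded intervals.

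Next consider $V$, and note that $\|\phi(\x)\|\le V$. Suppose $\|s_i\|=V>0$. Then
\begin{equation}\label{eq:inward}
s_i\T\psi(y-s_i)\le0\qquad\text{whenever }\|y\|\le\|s_i\|.
\end{equation}
So only the term $\varrho_i$ with $i\ge2$ can increase $\|s_i\|$, and $\frac d{dt}\|s_i\|\le4\gamma V/N\le LV$.

For the last entry of \eqref{eq:V}, Assumptions~\ref{as:1} and \ref{as:2} give $\|\PU(\x-\delta_1F(\x))-\xs\|^2\le(1-\kappa)\|\x-\xs\|^2$. Also, $\|\s-\bm1_N\otimes\sigma(\x)\|\le2\sqrt NV$. Therefore
\begin{equation*}
l\|\dot\x\|\le4\gamma l\big(2\|\x-\xs\|+2\delta_1\hat\theta\sqrt NV\big)\le LV.
\end{equation*}
Hence $\dot V\le LV$ almost everywhere. This gives the stated bound and excludes a finite escape time.
\end{proof}

Adding the same multiple of $2N$ to all phases leaves the closed-loop system unchanged. We may and do assume that
\begin{equation}\label{eq:norm}
-2N<\bar c(0)\le0.
\end{equation}
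For $y\in\R$, let $\tau(y)=\inf\{t\ge0:\bar c(t)\ge y\}$. The next lemma shows that the phases never deadlock.

\begin{lemma}\label{lem:progress}
Under Assumption~\ref{as:4}, $\tau(y)<\infty$ for all $y$, and $c_i(t)\to\infty$ for all $i$. Under Assumption~\ref{as:5}, for all integers $m\ge-2N$,
\begin{equation}\label{eq:Delta}
\tau(m-\tfrac18)\le(m+2N)\Delta,\qquad\text{where}\quad\Delta=(N-1)\Big\lceil\frac8{\beta\varepsilon}\Big\rceil T+\frac1\gamma.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, $\tau(-2N-\frac18)=0$. Suppose that $t'=\tau(m-\frac18)$ is finite. For $t\ge t'$, the set $S(t)=\{i:c_i(t)\ge m-\frac18\}$ is nonempty and nondecreasing in $t$. If $j\in S(t)$ and $i\notin S(t)$, then $q(c_j)\ge m$, so \eqref{eq:lawc} gives
\begin{equation}\label{eq:catch}
\frac d{dt}\,\frac1{m-c_i}\ge\beta a_{ij}(t),\qquad 0<\frac1{m-c_i}<8.
\end{equation}

Under Assumption~\ref{as:4}, suppose the final value of $S(t)$ is not $\mathcal V$. Then some edge $(j,i)$ with $\int_0^\infty a_{ij}=\infty$ leaves this set, contradicting \eqref{eq:catch}. So $S(t)=\mathcal V$ after a finite time.

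Under Assumption~\ref{as:5}, divide $[t',\infty)$ into intervals of length $T$. If $S\ne\mathcal V$ at the start of an interval, choose $j\in S$ and $i\notin S$ such that $a_{ij}$ has integral at least $\varepsilon$ over this interval, and charge the interval to $i$. By \eqref{eq:catch}, player $i$ belongs to $S$ once $\lceil8/(\beta\varepsilon)\rceil$ intervals charged to it have elapsed. At most $N-1$ players can be charged, so $S(t'+\Delta-1/\gamma)=\mathcal V$.

In both cases, once the player $i=o(m+1)$ belongs to $S$, it has $\dot c_i\ge\gamma$ until $c_i=m+\frac78$. This takes at most $1/\gamma$ further time. The lemma follows by induction on $m$.
\end{proof}

The function $\psi$ is chosen so that one window suffices for an exact copy.

\begin{lemma}\label{lem:copy}
Let $Y\in\R^n$, and suppose $\dot y=\rho(t)\psi(Y-y)$ on $[t',t'']$, where $\rho\ge0$ and $\int_{t'}^{t''}\rho\,dt=1$. Then $y(t'')=Y$.
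\end{lemma}

\begin{proof}
The function $r=\|Y-y\|$ is nonincreasing. While $r>0$, we have $\dot r=-\pi\rho\,(r^{1/2}+r^{3/2})$, that is, $\frac d{dt}\big(\frac2\pi\arctan\sqrt r\big)=-\rho$. Since $\frac2\pi\arctan\sqrt{r(t')}<1$, $r$ vanishes by time $t''$.
\end{proof}

\begin{lemma}\label{lem:relay}
Under Assumption~\ref{as:4}, the following hold for each integer $m\ge1$.
\begin{enumerate}[(i)]
\item Up to time $\tau(m-\frac14)$, we have $c_i\le m-1$ for all $i\ne o(m)$. The owner $o(m)$ crosses $\mathcal W_m$ during $[\tau(m-\frac34),\tau(m-\frac14)]$, with $w_{o(m)j}=0$ for all $j$ and $\dot c_{o(m)}=\gamma$.
\item Let $Y_m=s_{o(m)}(\tau(m-\frac14))$ be the register of $o(m)$ when it leaves $\mathcal W_m$. Then the register of $o(m+1)$ equals $Y_m$ when this player enters $\mathcal W_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t\le\tau(m-\frac14)$. Then $q(c_j)\le m-1$ for all $j$, so a player with $c_i>m-1$ has $w_{ij}=0$ for all $j$. On $(m-1,m-\frac14]$, we have $\eta_m=1$ and $\eta_{m'}=0$ for $m'\ne m$. Thus, whenever $c_i>m-1$, we have $\dot c_i=\gamma$ if $i=o(m)$ and $\dot c_i=0$ otherwise. Since $c_i(0)\le m-1$ by \eqref{eq:norm}, part (i) follows.

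(ii) Let $t^*=\tau(m+\frac14)$. We say that a player \emph{arrives} when its phase first reaches $m-\frac14$. Consider the players who arrive by time $t^*$. From arrival until $t^*$, their phases lie in $[m-\frac14,m+\frac14]$. There $\chi$ and all $g_r$ vanish, so their registers are constant. We show by induction on the order of arrival that all these registers equal $Y_m$.

By (i), $o(m)$ arrives first, and its register is $Y_m$ by definition. Let $i\ne o(m)$ arrive by $t^*$. Since $c_i(0)\le0$, it has crossed the whole of $\mathcal W_m$. During the crossing, $h_i(c_i)=g_i(c_i)=0$. Moreover, $w_{ij}>0$ implies $q(c_j)>c_i>m-1$, and hence $c_j>m-\frac14$. Any such $j$ arrived strictly before $i$, so $s_j=Y_m$ by the induction hypothesis. Consequently, during the crossing,
\begin{equation*}
\dot s_i=\chi_m(c_i)\Big(\sum_jw_{ij}\Big)\psi(Y_m-s_i)=\chi_m(c_i)\,\dot c_i\,\psi(Y_m-s_i).
\end{equation*}
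The integral of $\chi_m(c_i)\dot c_i$ over the crossing is $\int\chi_m(c)\,dc=1$. By Lemma~\ref{lem:copy}, $s_i=Y_m$ on arrival, which completes the induction.

Finally, (i) applied to $m+1$ shows that $o(m+1)$ enters $\mathcal W_{m+1}$ at time $t^*$. It has arrived by then, so its register is $Y_m$.
\end{proof}

The following proposition reduces our problem to an iteration in which the network no longer appears.

\begin{proposition}\label{prop:reduce}
Under Assumption~\ref{as:4}, let $t_k=\tau(2Nk+N)$ and $\x^k=\x(t_k)$ for $k=0,1,\dots$. For each $k$, there is a solution $\bm\xi=\col(\xi_1,\dots,\xi_N):[0,\delta_2]\to\mathrm U$ of
\begin{equation}\label{eq:frozen}
\frac{d\bm\xi}{dr}=\PU\big(\bm\xi-\delta_1\mathbf F(\bm\xi,\bm1_N\otimes\sigma(\x^k))\big)-\bm\xi,\qquad\bm\xi(0)=\x^k,
\end{equation}
such that $\x^{k+1}=\bm\xi(\delta_2)$. Moreover, for each $t\in[t_k,t_{k+1}]$ and $i\in\mathcal V$, we have $x_i(t)=\xi_i(r_i)$ for some $r_i\in[0,\delta_2]$.
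\end{proposition}

\begin{proof}
By Lemma~\ref{lem:relay}(i), player $i$ has crossed $\mathcal W_{2Nk+i}$ by time $t_k$. Hence $c_i(t_k)\in[2Nk,2Nk+N]$. The function $g_{N+i}$ vanishes on this interval, so $x_i=x_i^k$ whenever $c_i$ lies in it.

We follow the owners through their windows. By Lemma~\ref{lem:relay}(i), the first term of \eqref{eq:laws} vanishes there, and $\gamma=\dot c_i$.

In stage $m=2Nk+1$, we have $\dot s_1=\chi_m(c_1)\dot c_1\,\psi(\phi_1(x_1^k)/N-s_1)$. Lemma~\ref{lem:copy} gives $Y_m=\phi_1(x_1^k)/N$, regardless of the previous contents of the registers.

In stage $m=2Nk+i$ with $2\le i\le N$, we have $\dot s_i=\chi_m(c_i)\dot c_i\,\phi_i(x_i^k)/N$. Lemma~\ref{lem:relay}(ii) gives $Y_m=Y_{m-1}+\phi_i(x_i^k)/N$. Therefore $Y_{2Nk+N}=\sigma(\x^k)$.

In stage $m=2Nk+N+i$ with $i\in\mathcal V$, we have $g_i(c_i)=0$, so $s_i$ is constant. By Lemma~\ref{lem:relay}(ii) and induction on $i$, it equals $\sigma(\x^k)$. In this window, use $r=\delta_2\int_{m-3/4}^{c_i}\chi_m(c)\,dc$ as the independent variable. It increases strictly from $0$ to $\delta_2$, and \eqref{eq:plant} and \eqref{eq:lawx} become the $i$th block of \eqref{eq:frozen}. These blocks are decoupled, so together they define a solution $\bm\xi$. This window is the only one in which $x_i$ moves during $[t_k,t_{k+1}]$, and the remaining assertions follow.
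\end{proof}

\begin{lemma}\label{lem:contract}
Let $\bm\xi:[0,\delta_2]\to\mathrm U$ solve \eqref{eq:frozen}. Then, for all $r_1,\dots,r_N\in[0,\delta_2]$,
\begin{equation*}
\|\bm\xi(\delta_2)-\xs\|\le e^{-\kappa\delta_2/4}\|\x^k-\xs\|,\qquad
\|\col(\xi_1(r_1),\dots,\xi_N(r_N))-\xs\|\le3\|\x^k-\xs\|.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\bm e=\bm\xi-\xs$, $\bm v=d\bm\xi/dr$, $\bm y=\bm\xi-\x^k$, and $G=\mathbf F(\bm\xi,\bm1_N\otimes\sigma(\x^k))$. Since $\sqrt N\|\sigma(\bm\xi)-\sigma(\x^k)\|\le\|\phi(\bm\xi)-\phi(\x^k)\|$, Assumption~\ref{as:3} gives $\delta_1\|G-F(\bm\xi)\|\le\nu\|\bm y\|$.

We have $\bm\xi+\bm v=\PU(\bm\xi-\delta_1G)$. Thus \eqref{eq:proj} gives $(\bm v+\delta_1G)\T(\bm e+\bm v)\le0$, and \eqref{eq:vi} gives $F(\xs)\T(\bm e+\bm v)\ge0$. It follows that
\begin{align*}
\frac d{dr}\|\bm e\|^2&\le-2\|\bm v\|^2-2\delta_1(G-F(\xs))\T(\bm e+\bm v)\\
&\overset{(a)}\le-2\|\bm v\|^2-2\delta_1\mu\|\bm e\|^2+2\delta_1\theta\|\bm e\|\|\bm v\|+2\nu\|\bm y\|(\|\bm e\|+\|\bm v\|)\\
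&\overset{(b)}\le-\|\bm v\|^2-\kappa\|\bm e\|^2+2\nu\|\bm y\|(\|\bm e\|+\|\bm v\|)\\
&\overset{(c)}\le-\frac12\|\bm v\|^2-\frac\kappa2\|\bm e\|^2+\frac{4\nu^2}\kappa\|\bm y\|^2.
\end{align*}
Here $(a)$ uses Assumptions~\ref{as:1} and \ref{as:2}, $(b)$ and $(c)$ use Young's inequality, and $(c)$ also uses $\kappa\le1$.

Let $K=\int_0^{\delta_2}\|\bm v\|^2dr$, so that $\|\bm y(r)\|^2\le rK$. Multiply the last inequality by $e^{\kappa r/2}\in[1,2]$ and integrate. By \eqref{eq:gains},
\begin{equation*}
e^{\kappa\delta_2/2}\|\bm e(\delta_2)\|^2-\|\bm e(0)\|^2\le-\frac K2+\frac{4\nu^2\delta_2^2}\kappa K\le-\frac K4.
\end{equation*}
This proves the first assertion and shows that $K\le4\|\bm e(0)\|^2$. The second assertion follows from $\sum_i\|\xi_i(r_i)-x_i^k\|^2\le\delta_2K\le4\|\bm e(0)\|^2$.
\end{proof}

We are now ready to state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\beta,\gamma>0$, and let $\delta_1,\delta_2$ satisfy \eqref{eq:gains}. Consider any solution of \eqref{eq:plant}--\eqref{eq:law} with $x_i(0)\in U_i$ and arbitrary $s_i(0)\in\R^n$, $c_i(0)\in\R$.
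\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:4}, $\x(t)\in\mathrm U$ for all $t\ge0$, and $\x(t)\to\xs$. The registers $s_i$ and the differences $c_i-c_j$ are bounded.
\item Under Assumption~\ref{as:5}, with $V$, $L$ and $\Delta$ defined in \eqref{eq:V} and \eqref{eq:Delta},
\begin{equation}\label{eq:rate}
\|\x(t)-\xs\|\le\frac{7e^{4NL\Delta}}{l}\,V(0)\,e^{-\lambda t}\quad(t\ge0),\qquad\lambda=\frac{\kappa\delta_2}{8N\Delta}.
\end{equation}
If in addition all $c_i(0)=0$, then $\|\x(t)-\xs\|\le7e^{-\lambda t}\|\x(0)-\xs\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Feasibility was shown in Lemma~\ref{lem:exist}. The times $t_k$ are finite by Lemma~\ref{lem:progress}. They tend to infinity because $\bar c$ is bounded on bounded intervals. Proposition~\ref{prop:reduce} and Lemma~\ref{lem:contract} give
\begin{equation}\label{eq:cycle}
\|\x(t)-\xs\|\le3e^{-\kappa\delta_2k/4}\|\x^0-\xs\|,\qquad t\in[t_k,t_{k+1}].
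\end{equation}
Hence $\x(t)\to\xs$, and $R=\sup_{t\ge0}\|\phi(\x(t))\|$ is finite.

For $t\ge t_0$, all phases are nonnegative. So a player $i\ge2$ with $g_i(c_i)>0$ is in a window $\mathcal W_{2Nk+i}$ with $k\ge0$. Its register then lies on the segment between two partial sums of $\sum_j\phi_j(x_j^k)/N$, and thus $\|s_i\|\le R$. Together with \eqref{eq:inward}, this shows that $\max\{R,\|s_1\|,\dots,\|s_N\|\}$ is nonincreasing on $[t_0,\infty)$.

For $t\ge t_0$, choose $m\ge N$ with $\tau(m-\frac14)\le t<\tau(m+\frac34)$. Every player owns one of the stages $m-N+1,\dots,m$. By Lemma~\ref{lem:relay}(i), all phases lie in $[m-N+\frac34,m+\frac34]$, so $|c_i-c_j|\le N$.

(ii) By \eqref{eq:Delta}, $t_k\le\tau(2Nk+N+\frac78)\le(2Nk+3N+1)\Delta\le2N(k+2)\Delta$. Thus $t\in[t_k,t_{k+1}]$ implies $k\ge t/(2N\Delta)-3$. Since $\kappa\delta_2\le1$ and $3e^{3/4}<7$, \eqref{eq:cycle} yields
\begin{equation}\label{eq:late}
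\|\x(t)-\xs\|\le7e^{-\lambda t}\|\x^0-\xs\|,\qquad t\ge t_0.
\end{equation}
For $t\le t_0\le4N\Delta$, Lemma~\ref{lem:exist} gives $\|\x(t)-\xs\|\le e^{4NL\Delta}V(0)/l$, and we also have $e^{\lambda t}\le e^{1/2}<7$. These bounds and \eqref{eq:late} prove \eqref{eq:rate}.

If all $c_i(0)=0$, the phases stay in $[0,N]$ up to time $t_0$. Then $\x(t)=\x(0)$ on $[0,t_0]$, and the last assertion follows from \eqref{eq:late} and $e^{\lambda t_0}<7$.
\end{proof}

\begin{remark}\label{rem:compare}
By Remark~\ref{rem:graph}, Theorem~\ref{thm:main}(ii) covers every network admitted in \cite[Thm.~1]{liu2025}, for the same range of $\delta_1$ and with $2n+1\le3n$ states per player. It improves that theorem in the following respects.
\begin{enumerate}[1)]
\item Communication network: no balance, dwell time or finite set of graphs is required. Uniform connectivity is needed only for the rate.
\item Initial condition: the internal states are arbitrary. The protocol therefore recovers from any corruption of these states, or any change of the costs within the bounds $\mu,\theta,\hat\theta,l$.
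\item Gains: condition \eqref{eq:gains} involves only the game, whereas the bound on $\delta_2$ in \cite{liu2025} involves the solution of a network-dependent Lyapunov equation.
\item Rate: for $\delta_1=\mu/\theta^2$, the largest $\delta_2$ in \eqref{eq:gains}, $\beta\ge8/\varepsilon$ and $\gamma\ge1/T$, we have $\Delta\le NT$ and
\begin{equation*}
\lambda\ge\frac{\mu^2}{8\theta^2N^2T}\min\Big\{1,\frac{\theta}{4\hat\theta l}\Big\}.
\end{equation*}
\end{enumerate}
There are also costs. Each player uses its own index, and $\psi$ is not Lipschitz. The internal states do not settle: the phases grow like clocks, and $s_i$ is guaranteed to equal the aggregate $\sigma(\x^k)\to\sigma(\xs)$ only at certain times, including those when player $i$ moves after $t_0$. Since the players take turns, the protocol of \cite{liu2025} may be faster on well-connected balanced networks.
\end{remark}

We now show that several features of Theorem~\ref{thm:main} cannot be avoided. For $\bm b=\col(b_1,\dots,b_N)\in\R^{Nn}$, consider the game
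\begin{equation}\label{eq:test}
U_i=\R^n,\qquad\phi_i(x_i)=x_i,\qquad\bar f_i(x_i,\sigma)=\frac12\|x_i-b_i\|^2+\frac N2\|\sigma\|^2,
\end{equation}
in which $b_i$ is private to player $i$. Here $J_i=x_i-b_i+s_i$, so Assumptions~\ref{as:1}--\ref{as:3} hold with $\mu=\hat\theta=l=1$ and $\theta=2$. The NE is
\begin{equation}\label{eq:testNE}
x_i^*(\bm b)=b_i-\frac1{2N}\sum_{j=1}^Nb_j.
\end{equation}

\begin{remark}\label{rem:necessary}
For switching networks, Assumption~\ref{as:4} is necessary for any protocol that converges from every initial time and state. In such a network, an edge of finite accumulated weight is absent after a finite time. If Assumption~\ref{as:4} fails, there are thus a time $t'$ and a nonempty proper subset $S\subset\mathcal V$ that no edge enters after $t'$. Starting from a fixed state at $t'$, the actions in $S$ do not depend on $b_j$ for $j\notin S$, while \eqref{eq:testNE} does.
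\end{remark}

\begin{remark}
Some way of telling the players apart is necessary as well, by the symmetry argument of \cite{hendrickx2015}. Let $N=3$, and compare $\bm b=\col(b,b,b')$ with $\bm b=\col(b,b',b')$, where $b\ne b'$. In each game, let the two equal players listen to the third, and let the third listen to them alternately, with unit weights and unit dwell time. Assumption~\ref{as:5} holds, and every player always hears exactly one player of the opposite type. If all players use the same deterministic law and initial state and cannot identify senders, the two games admit solutions in which a player of type $b$ follows the same trajectory. However, its equilibrium actions in the two games differ.
\end{remark}

Finally, we prove that a protocol of low order cannot be linear. By a \emph{linear protocol} for \eqref{eq:test}, we mean
\begin{equation}\label{eq:linear}
\dot z_i=\sum_{j:\ j=i\ \text{or}\ a_{ij}(t)>0}A_{ij}(a_i(t))\,\col(z_j,b_j),\qquad x_i=H_iz_i,\qquad z_i\in\R^{d_i},
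\end{equation}
where $a_i=(a_{i1},\dots,a_{iN})$, the $A_{ij}$ are arbitrary matrix-valued functions, and the $H_i$ are constant matrices. Thus the players may use their indices, identify senders, and transmit their whole states and parameters. The protocols of \cite{liu2024,liu2025} have this form with $d_i=3n$.

Fix $p\in\mathcal V$. We consider two families of switching networks with unit weights. In both, the network runs through a list of graphs in a fixed cyclic order, starting with the empty graph, and each visit to a graph lasts an arbitrary time in $[1,2]$.
\begin{itemize}
\item In $\mathcal N_p^{\rm u}$, the list consists of the empty graph and, for each $k\ne p$, the graph with the two edges $(p,k)$ and $(k,p)$.
\item In $\mathcal N_p^{\rm d}$, the list consists of the empty graph and the $2(N-1)$ graphs with a single edge $(p,k)$ or $(k,p)$, $k\ne p$.
\end{itemize}
Both families satisfy Assumption~\ref{as:5}, and $\mathcal N_p^{\rm u}$ satisfies all the network hypotheses of \cite{liu2025}. The protocol may be designed for the given family.

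\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:linear} achieves $\x(t)\to\xs(\bm b)$ for every $\bm b$ in one of the following two settings:
\begin{enumerate}[(i)]
\item for every network in $\mathcal N_p^{\rm u}$ and every initial state;
\item for every network in $\mathcal N_p^{\rm d}$ and the initial state $z_i(0)=E_ib_i$, where the $E_i$ are fixed matrices.
\end{enumerate}
Then $d_p\ge(N-1)n$.
\end{theorem}

\begin{proof}
Let $\omega_i=\col(z_i,b_i)\in\Omega_i=\R^{d_i+n}$ and $\omega=\col(\omega_1,\dots,\omega_N)\in\Omega=\bigoplus_i\Omega_i$. Define linear maps by $B\omega=\bm b$ and $C\omega=\x-\xs(\bm b)$. Number the graphs in the list by $g=0,\dots,n_0$, with $0$ the empty graph. Under graph $g$, we have $\dot\omega=M_g\omega$ with $BM_g=0$.

The matrix $M_0$ is block diagonal. Put $D_g=M_g-M_0$. If graph $g$ joins $p$ and $k$, then $D_g\omega$ depends only on $\omega_p$ and $\omega_k$, and it vanishes outside the blocks of the receiving players. Let $\mathcal I$ be the subspace of admissible initial states. In both settings, $\mathcal I=\bigoplus_i(\mathcal I\cap\Omega_i)$ and $B\mathcal I=\R^{Nn}$.

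\emph{Step 1: The reachable subspace splits among the players.}
One pass through the list has transition matrix $\Phi(h)=e^{h_{n_0}M_{n_0}}\cdots e^{h_0M_0}$ with $h\in[1,2]^{n_0+1}$. Let $\mathcal S$ be the set of finite products of these matrices, including the identity. Its linear span $\mathcal A$ is closed under multiplication. A linear functional that vanishes on $\mathcal A$ vanishes at $\Phi(h)$ for all $h\in\R^{n_0+1}$, by analyticity. So $\Phi(h)\in\mathcal A$ for all $h$, and differentiation at $h=0$ gives $M_g\in\mathcal A$ for all $g$.

Let $\mathcal R=\mathrm{span}\{\Phi\omega:\Phi\in\mathcal S,\ \omega\in\mathcal I\}$. It is invariant under $\mathcal A$. A finite number of passes followed by a network of the family is again a network of the family. By linearity, $C\omega(t)\to0$ therefore holds for every $\omega(0)\in\mathcal R$ and every network of the family.

We claim that
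\begin{equation}\label{eq:split}
\mathcal R=\bigoplus_i(\mathcal R\cap\Omega_i).
\end{equation}
In setting (i), this holds because $\mathcal R=\Omega$. In setting (ii), the right-hand side contains $\mathcal I$ and is invariant under $M_0$. It is also invariant under each $D_g$, since graph $g$ has a single receiver $i$ and so $D_g\mathcal R\subseteq\mathcal R\cap\Omega_i$. It is thus invariant under $\mathcal S$ and contains $\mathcal R$. This proves \eqref{eq:split}.

\emph{Step 2: Every $\bm b$ has a state that keeps the error at zero.}
Let
\begin{equation*}
\mathcal Z=\{\omega\in\mathcal R:\ CA\omega=0\ \text{for all }A\in\mathcal A\}.
\end{equation*}
This subspace is invariant under $\mathcal A$. We show that $B\mathcal Z=\R^{Nn}$. Choose a basis $\Phi_1,\dots,\Phi_{n_1}$ of $\mathcal A$ from $\mathcal S$. The seminorm $\max_j\|C\Phi_j\omega\|$ on $\mathcal R$ has kernel $\mathcal Z$. Hence, for some $\alpha>0$,
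\begin{equation*}
\max_j\|C\Phi_j\omega\|\ge\alpha\,\dist(\omega,\mathcal Z)\ge\alpha\,\dist(B\omega,B\mathcal Z),\qquad\omega\in\mathcal R.
\end{equation*}
Suppose $\bm b\notin B\mathcal Z$, and start from a state in $\mathcal I$ with $B\omega=\bm b$. Repeat the following forever: run one pass, and then run the passes that form the $\Phi_j$ maximizing $\|C\Phi_j\omega\|$ at the current state. This defines a network of the family. Along it, $\|C\omega(t)\|\ge\alpha\,\dist(\bm b,B\mathcal Z)>0$ at an unbounded sequence of times, a contradiction.

\emph{Step 3: On $\mathcal Z$, the block $\omega_p$ determines $\bm b$.}
Let $\omega\in\mathcal Z$ with $\omega_p=0$, and fix $k\ne p$. The curve $\zeta(t)=e^{tM_0}\omega$ lies in $\mathcal Z$, and its $p$th block is zero. Let $\zeta^k(t)$ be obtained from $\zeta(t)$ by setting all blocks except the $k$th to zero. Then $\dot\zeta^k=M_0\zeta^k$, and $\zeta^k(0)\in\mathcal R$ by \eqref{eq:split}.

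Put $\mathcal Z_0=\mathcal Z\cap\ker B$. This subspace is invariant under all $M_g$, and $\x=0$ on it. If graph $g$ joins $p$ and $k$, then $D_g\zeta^k=D_g\zeta\in\mathcal Z_0$. For every other graph, $D_g\zeta^k=0$.

Now let $\tilde\omega(t)$ be the solution starting from $\zeta^k(0)$ under any network of the family. While graph $g$ is active,
\begin{equation*}
\frac d{dt}(\tilde\omega-\zeta^k)=M_g(\tilde\omega-\zeta^k)+D_g\zeta^k.
\end{equation*}
The difference $\tilde\omega-\zeta^k$ starts at zero, so it stays in $\mathcal Z_0$. Hence the action of player $p$ along $\tilde\omega$ is the same as along $\zeta^k$, namely zero. On the other hand, $B\tilde\omega$ has the single possibly nonzero block $b_k$. By Step 1 and \eqref{eq:testNE}, this action tends to $-b_k/(2N)$. Therefore $b_k=0$. Since $k\neq p$ was arbitrary and $b_p=0$, we obtain $B\omega=0$.

By Step 3, the restriction of $B$ to $\mathcal Z$ factors through $\Omega_p$. By Step 2, it has rank $Nn$. Thus $Nn\le d_p+n$.
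\end{proof}

\begin{remark}
If a linear protocol works for the families of all $p\in\mathcal V$, then every player needs at least $(N-1)n$ states. This is within $2n$ of the $(N+1)n$ states per player in the full-estimate protocol of Dai \emph{et al.} (see \cite[Remark~8]{liu2025}). Among linear protocols, the low order in \cite{liu2025} is therefore possible only because weight balance and a special initial condition are both assumed. Theorem~\ref{thm:main} shows that nonlinear protocols are not subject to this restriction.
\end{remark}

\section{Conclusion}\label{sec:4}
We have solved the DNE seeking problem for constrained aggregative games over persistently strongly connected networks, without weight balance, out-degree information, special initialization or network-dependent gains. The protocol has $2n+1$ states per player and converges exponentially under uniform joint strong connectivity. We have also shown that linear protocols need $(N-1)n$ states for the same task. It remains open whether the guarantees of Theorem~\ref{thm:main} can be obtained by a Lipschitz protocol with bounded internal states and order independent of $N$.

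\end{document}
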